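# Linear classifiers are nearly optimal when hidden variables have positive effects

Claude

*Autonomous unpublished manuscript*

**Abstract** We study classification problems in which the label, the hidden variables and the observed variables interact positively and without bias, that is, form an Ising ferromagnet. An observed variable may depend on any number of hidden variables and on other observed variables. We show that, if the hidden variables between the label and the observations form a hierarchy of depth $d$, then some linear classifier has error at most $(4\,\mathrm{opt})^{c/(d+1)^4}$, where opt is the Bayes error and $c>0$ is an absolute constant. Nothing is assumed about the number or strength of the interactions. We also show that, on an arbitrary graph, some linear classifier has error $\mathrm{opt}+o(\mathrm{opt})$ once each hidden neighbor of the label has a total squared effect on the observations that is polylogarithmic in $1/\mathrm{opt}$. Neither bound depends on the number of hidden variables. Both come with hinge loss bounds, and hence with efficient learning algorithms.

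**Keywords** Learning theory · Linear classification · Hidden variables · Boltzmann machines · Random currents

## 1 Introduction

Linear classifiers often do well on data whose features are tied together by hidden causes, even though the best classifier for such data is a neural network. Bshouty and Long (2012) explained this for a two-tiered tree. If each of $k$ hidden variables has an effect of size $\beta$ on

$$m=\omega\big(k\log^2(k/\mathrm{opt})\log(1/\mathrm{opt})/\beta^2\big)$$

observed variables of its own, then some linear classifier has error $\mathrm{opt}+o(\mathrm{opt})$.

Their explanation is that every hidden variable can be read off accurately from private, conditionally independent features. But topics share words, subtopics have subtopics, and many hidden causes leave only a faint trace. This paper gives an explanation that survives all of these complications. Its source is the phenomenon that motivated their model: the interactions are *positive*.

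We prove two theorems about sources with positive pairwise interactions and no biases.

- **No diversity is needed to achieve a power of the Bayes error** (Theorem 1). This holds for every hierarchy of bounded depth, with arbitrary overlaps among the features. For example, there is one constant $c>0$ such that, in every unbiased restricted Boltzmann machine with nonnegative weights, each visible unit can be predicted linearly from the others with error at most $(4\,\mathrm{opt})^c$.
- **With diversity, the structure does not matter** (Theorem 2). On any graph, $m=\omega(\log^6(1/\mathrm{opt})/\beta^2)$ suffices for error $\mathrm{opt}+o(\mathrm{opt})$. The factor $k$ disappears, and the $m$ features may be shared.

Section 5 shows that Theorem 1 fails if either negative interactions or biases are allowed. The model of Bshouty and Long allows biases, so our sources include only its symmetric case.

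The main obstacle is the lack of independence. The features may be so strongly coupled that they all flip together, so Hoeffding's bound is unavailable. The exponential loss of a linear classifier is a partition function in which the label pulls the spins one way and the classifier pulls them the other way. The classical correlation inequalities do not apply directly to such a system. We route a flow from the label to the features and use the amounts that arrive as weights. We then shrink the weights to zero while subtracting the flow from the interactions, as one forms a residual network in a maximum flow algorithm. The key inequality says that the second change always compensates for the first.

## 2 Definitions

### 2.1 The structure of the source

A *ferromagnet* is a finite graph $G$ with couplings $J_{uv}>0$ on its edges (and $J_{uv}=0$ elsewhere). Its spins $\sigma_v\in\{-1,1\}$ have distribution

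$$\Pr(\sigma)\propto\exp\Big(\sum_{uv}J_{uv}\sigma_u\sigma_v\Big).$$

A *ferromagnetic source* is a ferromagnet with a vertex $o$ and a set $S\not\ni o$. The label is $Y=\sigma_o$, the observed variables are $\mathbf X=(\sigma_j)_{j\in S}$, and all other spins are hidden. The Bayes error for predicting $Y$ from $\mathbf X$ is denoted by opt.

**Definition 1** (Depth) Consider $o$ and the hidden vertices reachable from $o$ without passing through $S$. The source is a *hierarchy of depth $d$* if these vertices induce a tree in which every vertex is within distance $d$ of $o$.

The edges that meet $S$, and those among the remaining hidden vertices, are unrestricted. A restricted Boltzmann machine has depth 1. In a hierarchy of depth $d$, belief propagation computes the Bayes classifier as a network with $d$ hidden layers.

**Definition 2** (Bhattacharyya distance) Define $B$ by

$$e^{-B}=\sum_{\mathbf x}\sqrt{\Pr(\mathbf X=\mathbf x\mid Y=1)\Pr(\mathbf X=\mathbf x\mid Y=-1)}.$$

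This is the minimum of $\mathbf E e^{-Yf(\mathbf X)}$ over all functions $f$. By Jensen's inequality, $e^{-B}\le 2\sqrt{\mathrm{opt}(1-\mathrm{opt})}$.

For a coupling $J$, put $\theta=\tanh J$ and $\kappa=\max\{1,J\}$. We will use the elementary bounds

$$\theta\kappa\le J\le2\theta\kappa,\qquad \tanh(cJ)\ge c\tanh J\quad(0\le c\le1).\tag{1}$$

### 2.2 Other probability tools

We write $\langle\cdot\rangle_G$ for expectation, $\sigma_A=\prod_{v\in A}\sigma_v$, and $\langle xy\rangle=\langle\sigma_x\sigma_y\rangle$. Deleting an edge gives $G-e$, and deleting a vertex set gives $G\setminus C$. A correlation involving a deleted vertex is zero. Put

$$K^v(x,y)=\langle xy\rangle-\langle xv\rangle\langle vy\rangle=\partial\langle vy\rangle/\partial J_{vx}.$$

**Lemma 1** (Griffiths 1967; Kelly and Sherman 1968; Griffiths, Hurst and Sherman 1970) *In every ferromagnet:*

(a) *$\langle\sigma_A\rangle\ge0$ and $\langle\sigma_A\sigma_{A'}\rangle\ge\langle\sigma_A\rangle\langle\sigma_{A'}\rangle$. Hence $\langle\sigma_A\rangle$ is nondecreasing in every coupling.*

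(b) *$K^v(x,y)$ is nonincreasing in every coupling at $v$.*

We call (a) Griffiths' inequality and (b) the GHS inequality. Scaling the couplings at $v$ up from zero and using (b) gives

$$\sum_xJ_{vx}K^v(x,y)\le\langle vy\rangle.\tag{2}$$

We also use the random current representation (Griffiths, Hurst and Sherman 1970; Aizenman 1982). A *current* $n$ assigns a nonnegative integer to each edge and has weight $\omega(n)=\prod_eJ_e^{n_e}/n_e!$. Its source set $\partial n$ consists of the vertices of odd total degree. Lists of sources are read modulo 2. Let $Z_G=\sum_{\partial n=\emptyset}\omega(n)$, and define a measure on pairs of currents by

$$\nu_A(\mathcal E)=Z_G^{-2}\sum_{\partial n_1=A,\ \partial n_2=\emptyset}\omega(n_1)\omega(n_2)1_{\mathcal E}.$$

Its total mass is $\langle\sigma_A\rangle$. An edge is *open* if $n_1+n_2$ is positive on it, and $x\leftrightarrow y$ means that an open path joins $x$ to $y$. The *switching lemma* gives

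$$\nu_A(x\leftrightarrow y)=\langle\sigma_A\sigma_x\sigma_y\rangle\langle xy\rangle.\tag{3}$$

Let $C(A)$ be the set of vertices connected to $A$. When $C(A)=C$, both currents vanish on the edges leaving $C$. The sum then factors into a sum inside $C$ and a sum over currents on $G\setminus C$. We call this *conditioning on $C(A)$*. Write $\mathbf E_\emptyset$ for expectation under the probability measure $\nu_\emptyset$, and put

$$M_{xy}(C)=\nu_{xy}(C(x)=C),\qquad K^A(x,y)=\nu_{xy}(x\not\leftrightarrow A)=\sum_{C\cap A=\emptyset}M_{xy}(C).$$

By (3), $K^{\{v\}}=K^v$. Clearly $K^A$ decreases as $A$ grows. We extend $K^A$ linearly in each argument to linear combinations of spins.

**Lemma 2** *In every ferromagnet:*

(a) $K^A(x,y)=\mathbf E_\emptyset\langle xy\rangle_{G\setminus C(A)}$.

(b) *For any vertices $z_1,\dots,z_k$ with $z_k=x$,*

$$K^A(x,y)\le\sum_{i=1}^k\langle xz_i\rangle_{G\setminus A}\,K^{A\cup\{z_1,\dots,z_{i-1}\}}(z_i,y).$$

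(c) $\displaystyle \mathrm{Cov}(\sigma_v\sigma_u,\sigma_o\sigma_y)=\sum_CM_{uy}(C)\langle ov\rangle_{G\setminus C}+\sum_CM_{vy}(C)\langle ou\rangle_{G\setminus C}$.

(d) $\mathbf E_\emptyset\big[1_{v\in C(o)}\langle uy\rangle_{G\setminus C(o)}\big]\le\mathrm{Cov}(\sigma_v\sigma_u,\sigma_o\sigma_y)$.

*Proof* Conditioning on $C(A)$ gives (a). The same conditioning, with (3) applied outside $C(A)$, gives

$$K^A(x,y)-K^{A\cup\{z\}}(x,y)=\mathbf E_\emptyset\big[\langle xz\rangle_{G\setminus C(A)}\langle zy\rangle_{G\setminus C(A)}\big]\le\langle xz\rangle_{G\setminus A}K^A(z,y).$$

Adding $z_1,\dots,z_k$ to $A$ in turn proves (b), since $K^{A'}(x,y)=0$ when $x\in A'$.

By (3), the covariance in (c) equals $\nu_{vuoy}(v\not\leftrightarrow u)$. Every cluster contains an even number of sources. So either $u\leftrightarrow y$ and $v\leftrightarrow o$, or $v\leftrightarrow y$ and $u\leftrightarrow o$. Conditioning on $C(y)$ gives (c).

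The left side of (d) is $\nu_{uy}(u\not\leftrightarrow o,\ o\leftrightarrow v)$. Conditioning on $C(u)$ and using (3), this equals $\sum_CM_{uy}(C)\langle ov\rangle_{G\setminus C}^2$, which is at most the first sum in (c). □

The next lemma extends (2) from edges to paths.

**Lemma 3** *Let $\gamma_1,\dots,\gamma_N$ be self-avoiding paths from $x$ such that the last edge of each lies on none of the others. Let $u_i$ be the last vertex of $\gamma_i$ and $A_i$ the set of its other vertices. Let $J_i$ be the coupling of its last edge and $t_i$ the product of $\tanh J_e$ over its other edges. Then, for every $y$,*

$$\sum_it_iJ_iK^{A_i}(u_i,y)\le\langle xy\rangle.$$

*Proof* First, for any self-avoiding path $\gamma$ from $x$ to $v$,

$$\nu_{xv}(\gamma\text{ is open})\ge\prod_{e\in\gamma}\tanh J_e.\tag{4}$$

To see this, group the pairs of currents by their parities. Each current contributes $\cosh J_e$ on an even edge and $\sinh J_e$ on an odd edge. An edge that is even in both currents and is required to be open contributes $\cosh^2J_e-1=\sinh^2J_e$. Flipping the parities of $n_1$ along $\gamma$ is a bijection from sourceless patterns to patterns with sources $x,v$. Flipping $e$ and requiring it to be open multiplies its contribution by $\coth J_e$ if both parities were odd, and by $\tanh J_e$ otherwise. This proves (4).

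Let $e_i=v_iu_i$ be the last edge of $\gamma_i$. Let $\mathcal E_i$ be the event that $\gamma_i$ is open and every open path from $x$ to $y$ uses $e_i$. These events are disjoint under $\nu_{xy}$. Indeed, suppose that $\mathcal E_i$ and $\mathcal E_j$ both hold. An open self-avoiding path from $x$ to $y$ uses both edges, say $e_i$ first. Its part after $e_j$, together with $\gamma_j$, joins $x$ to $y$ without using $e_i$, which is a contradiction.

Now fix a set $C$ that contains $u_i$ and $y$ and is disjoint from $A_i$. Consider the pairs of currents in which

- $C$ is connected by its internal open edges, and $n_1$ restricted to these edges has sources $u_i,y$;
- $n_1$ is odd and $n_2$ is even on $e_i$, and all other edges leaving $C$ are closed;
- in $G\setminus C$, $n_1$ has sources $x,v_i$ and the rest of $\gamma_i$ is open.

These pairs lie in $\mathcal E_i$, and different sets $C$ give different pairs. By (4) in $G\setminus C$, their mass is at least $M_{u_iy}(C)\sinh J_i\cosh J_i\cdot t_i$. Summing over $C$ gives $\nu_{xy}(\mathcal E_i)\ge t_iJ_iK^{A_i}(u_i,y)$. Summing over $i$ completes the proof. □

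We will twice add an auxiliary vertex $g$ to the graph. Write $\langle\cdot\rangle_\pm$ for expectation given $\sigma_o=1$ and $\sigma_g=\pm1$. If $f$ is unchanged when all spins are flipped, and $p=\Pr(\sigma_o=\sigma_g)$, then

$$\mathrm{Cov}(f,\sigma_o\sigma_g)=2p(1-p)\big(\langle f\rangle_+-\langle f\rangle_-\big).\tag{5}$$

Note also that $K^o(x,g)=\mathrm{Cov}(\sigma_o\sigma_x,\sigma_o\sigma_g)$.

## 3 Linear approximation

Our main theorem is the following.

**Theorem 1** *For every ferromagnetic source that is a hierarchy of depth $d$, there is a weight vector $\mathbf w\ge0$ such that, with $D=d+1$,*

$$\Pr(Y\,\mathbf w\cdot\mathbf X\le0)\le\mathbf Ee^{-Y\mathbf w\cdot\mathbf X}\le\exp\Big(-\frac{B}{768D^4}\Big)\le(4\,\mathrm{opt})^{1/(1536D^4)}.$$

We first construct the weights, then show that the mean margin is large, and finally control the lower tail of the margin.

**Definition 3** (The tree $T$) Root the tree of Definition 1 at $o$. For each edge from one of its vertices $v$ to some $j\in S$, give $v$ a new child, called a *terminal*, that stands for $j$. Several terminals may stand for the same vertex. Call the resulting tree $T$. Its nodes lie on levels $0,\dots,D$. A node $u\ne o$ has parent $p(u)$ and parent edge $e_u$, with parameters $J_u,\theta_u,\kappa_u$.

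**Definition 4** ($L$ and $\mu$) For a terminal $u$, let $L_u=\kappa_u\sigma_u$. For any other node $v$, let

$$L_v=\pi_v\sum_{u:\,p(u)=v}\theta_uL_u.$$

Here $\pi_o=1$, and for $v\neq o$, $\pi_v$ is the largest number in $(0,1]$ for which the *load* $\ell_v=\langle L_v\sigma_v\rangle$ is at most $\kappa_v$. Put $L=L_o$ and $\mu=\langle L\sigma_o\rangle$.

Thus $L$ is a nonnegative linear combination of the observed variables, and $\mu$ is its mean margin. Call $u\ne o$ *saturated* if $\ell_u=\kappa_u$. Terminals are saturated, and so is every node with $\pi_u<1$.

**Definition 5** (The flow) Put $a_o=\phi_o=1$. For $u\ne o$, put

$$a_u=a_{p(u)}\pi_{p(u)}\theta_u,\qquad\phi_u=a_u\max\{1,\ell_u\}.$$

By (1), $\phi_u\le a_{p(u)}J_u\le J_u$. Since $a_vL_v=\sum_{p(u)=v}a_uL_u$ at every nonterminal, for every node $x$ and level $h$ we have

$$\sum_{u\text{ below }x\text{ on level }h}a_uL_u\le a_xL_x\quad\text{coefficientwise}.\tag{6}$$

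In particular,

$$\sum_{u\ne o}a_u\langle L_u\sigma_o\rangle\le D\mu.\tag{7}$$

The first lemma says that $L_u$ captures all the correlation that reaches $u$ from below.

**Lemma 4** *If $y$ is a proper ancestor of $u$, then $\max\{1,\ell_u\}\langle uy\rangle_{G-e_u}\le\langle L_u\sigma_y\rangle$.*

*Proof* Griffiths' inequality gives $\langle L_u\sigma_y\rangle\ge\ell_u\langle uy\rangle$, which settles the case $\ell_u\ge1$. Otherwise $u$ is hidden and $\pi_u=1$. In $G-e_u$, the only edges at $u$ lead to its children. Remove them, so that $\langle uy\rangle=0$, and restore them one at a time. Restoring $e_z$ changes $\langle uy\rangle$ to

$$\frac{\langle uy\rangle+\theta_z\langle zy\rangle}{1+\theta_z\langle uz\rangle}.$$

Hence $\langle uy\rangle_{G-e_u}\le\sum_{p(z)=u}\theta_z\langle zy\rangle_{G-e_z}$. Induction from the bottom of $T$ completes the proof. □

**Lemma 5** $B\le3D\mu$.

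*Proof* Fix a value $\mathbf x$ of $\mathbf X$. For a terminal $u$, let $Z_u^\pm=1\pm x_u$. For another node $u$, set $\sigma_u=\pm1$ and let $Z_u^\pm$ be the average of $\prod_{z\text{ below }u}(1+\theta_z\sigma_{p(z)}\sigma_z)$ over uniformly random values of the hidden spins strictly below $u$. Put $Z_u=(Z_u^++Z_u^-)/2$ and $R_u=\sqrt{Z_u^+Z_u^-}$. Then

$$Z_v^\pm=\prod_{p(u)=v}\Big(Z_u\pm\theta_u\frac{Z_u^+-Z_u^-}2\Big),\qquad R_v=\prod_{p(u)=v}\sqrt{(1-\theta_u^2)Z_u^2+\theta_u^2R_u^2}.$$

Each square root is at least $Z_u/\cosh J_u$. By concavity it is also at least $(1-\theta_u^2)Z_u+\theta_u^2R_u$. We use the first bound for saturated $u$ and the second for all other $u$.

Grow a random subtree $Q$ from $o$ by including each unsaturated child $u$ of an included node independently with probability $\theta_u^2$. Let $\partial Q$ be the set of nodes outside $Q$ whose parents are in $Q$. Unwinding the recursion gives

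$$R_o\ge\mathbf E_Q\Big[\prod_{u\in\partial Q}Z_u\prod_{u\in\partial Q\text{ saturated}}\frac1{\cosh J_u}\Big].\tag{8}$$

Let $\mathcal Z$ be the uniform average of $\prod_{uv}(1+\sigma_u\sigma_v\tanh J_{uv})$, where the product is over all edges of $G$. Let $\mathcal Z_Q$ be the same average with the edges $e_u$, $u\in\partial Q$, omitted. The edges outside $T$ contribute a factor $N(\mathbf x)\geq 0$ such that

$$\Pr(\mathbf X=\mathbf x\mid Y=\pm1)=\frac{N(\mathbf x)Z_o^\pm}{\mathcal Z},\qquad\sum_{\mathbf x}N(\mathbf x)\prod_{u\in\partial Q}Z_u=\mathcal Z_Q.$$

The second identity holds because the isolated tree $Q$ contributes a factor 1. Restoring the omitted edges one at a time shows that

$$\mathcal Z/\mathcal Z_Q\le\prod_{u\in\partial Q}\big(1+\theta_u\langle u\,p(u)\rangle_{G-e_u}\big).$$

Now $e^{-B}=\sum_{\mathbf x}N(\mathbf x)R_o/\mathcal Z$, so (8) and Jensen's inequality give

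$$B\le\sum_{u\ne o}\Pr(p(u)\in Q)\Big[\theta_u\langle u\,p(u)\rangle_{G-e_u}+1_{u\text{ saturated}}\ln\cosh J_u\Big].$$

Fix $u$ and write $v=p(u)$. By Lemma 4, the first term in the bracket is at most $\theta_u\langle L_u\sigma_v\rangle$. If $u$ is saturated, then $\langle L_u\sigma_v\rangle\ge\kappa_u\theta_u$, so

$$\ln\cosh J_u\le J_u\theta_u\le2\kappa_u\theta_u^2\le2\theta_u\langle L_u\sigma_v\rangle.$$

If $\Pr(v\in Q)>0$, then no node on the path from $o$ to $v$ is saturated. In that case $\Pr(v\in Q)=a_v^2$ and $a_u=a_v\theta_u$. Finally, $a_v\le\langle ov\rangle$, so $a_v\langle L_u\sigma_v\rangle\le\langle L_u\sigma_o\rangle$. The term for $u$ is therefore at most $3a_u\langle L_u\sigma_o\rangle$, and (7) completes the proof. □

The next lemma is a converse of Lemma 4. It says that overlaps cannot make $L$ much more correlated with any spin than the top of the tree is. We need it for modified graphs as well as for $G$. The quantities $L_u,a_u,\ell_u,\phi_u$ always refer to $G$.

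**Lemma 6** *Let $G'$ be a ferromagnet that contains a subtree $T'$ of $T$ with top node $x$. Suppose that every edge of $T'$ has at least $1-1/(2D)$ times its coupling in $G$, and that $\langle uv\rangle_{G'}\le c\langle uv\rangle_G$ for all $u,v\in T'$. Fix a vertex $y$ of $G'$. Let $q_u=K_{G'}^{A_u}(u,y)$, where $A_u$ is the set of proper ancestors of $u$ in $T'$.*

(a) *On each level of $T'$, $\sum_u\phi_uq_u\le2\phi_x\langle xy\rangle_{G'}$.*

(b) *If $x\ne o$, then $\sum_{\text{terminals }z\in T'}a_z\langle L_z\sigma_y\rangle_{G'}\le2cD\phi_x\langle xy\rangle_{G'}$.*

(c) *If $T'=T$, then $K^o_{G'}(L,y)\le2cD\langle oy\rangle_{G'}$.*

*Proof* Part (a) is trivial on the level of $x$. For $u$ on a lower level, $\phi_u\le\phi_xt_uJ_u$, where $t_u$ is the product of the $\theta$'s on the path from $x$ to $p(u)$. By (1), passing to $G'$ multiplies $t_uJ_u$ by at least $(1-1/(2D))^D\ge1/2$. Now apply Lemma 3 in $G'$ to the paths from $x$ to this level.

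For a terminal $z\in T'$, apply Lemma 2(b) to the path from $x$ to $z$:

$$\langle zy\rangle_{G'}\le c\sum_{u\text{ on the path}}\langle zu\rangle_G\,q_u.$$

Multiply by $a_z\kappa_z$ and sum over $z$. The coefficient of $q_u$ is at most $ca_u\ell_u\le c\phi_u$. There are at most $D$ levels, so (a) gives (b). Part (c) is the same argument, starting from $A=\{o\}$ and omitting $o$ from the path. □

Next we show that subtracting a small multiple of the flow barely changes the mean margin.

**Lemma 7** *For $0\le\rho\le1/(2D)$, let $G_\rho$ be $G$ with each $J_u$ replaced by $J_u-\rho\phi_u$. Then $\langle L\sigma_o\rangle_{G_\rho}\ge(1-4D^2\rho)\mu$.*

*Proof* Put $U=\sum_{u\ne o}\phi_u\sigma_{p(u)}\sigma_u$. It suffices to show that $\mathrm{Cov}(U,\sigma_oL)\le4D^2\mu$ in each $G'=G_\rho$. Lemma 6 applies to $G'$ with $T'=T$ and $c=1$. By Lemma 2(c), with $v=p(u)$,

$$\mathrm{Cov}_{G'}(\sigma_v\sigma_u,\sigma_o\sigma_y)\le K_{G'}^{\{o,v\}}(u,y)+K_{G'}^o(v,y)\langle ou\rangle_{G-e_u}.\tag{9}$$

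For the first term, Lemma 2(b) gives

$$K_{G'}^{\{o,v\}}(u,y)\le q_u+\sum_x\langle ux\rangle_{G-e_u}\,q_x,$$

where $x$ runs over the proper ancestors of $u$ other than $o$ and $v$, taken from the top down. By Lemma 4, $\phi_u\langle ux\rangle_{G-e_u}\le a_u\langle L_u\sigma_x\rangle$. For fixed $x$, (6) bounds the sum of these over $u$ by $(D-1)a_x\ell_x\le(D-1)\phi_x$. Therefore, by Lemma 6(a),

$$\sum_{u\neq o}\phi_uK_{G'}^{\{o,p(u)\}}(u,y)\le D\sum_{x\ne o}\phi_xq_x\le2D^2\langle oy\rangle.$$

Summing over $y$ with the coefficients of $L$ gives at most $2D^2\mu$.

For the second term of (9), sum over $y$ first. Lemma 6(c) gives $K_{G'}^o(v,L)\le2D$. Lemma 4 and (7) give $\sum_u\phi_u\langle ou\rangle_{G-e_u}\le D\mu$. So this term also contributes at most $2D^2\mu$. □

Now fix

$$\epsilon=\frac1{128D^3},\qquad\rho=4D\epsilon.$$

Let $G^*$ be $G$ with the term $\epsilon\sigma_oL$ added to the exponent of its distribution. By GHS and Lemma 6(c),

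$$\langle oy\rangle_{G^*}\le\langle oy\rangle+\epsilon K^o(L,y)\le\tfrac{65}{64}\langle oy\rangle.\tag{10}$$

GHS also gives $K^o_{G^*}\le K^o$. Since $\langle xy\rangle=K^o(x,y)+\langle ox\rangle\langle oy\rangle$, it follows that

$$\langle xy\rangle_{G^*}\le2\langle xy\rangle\quad\text{for all }x,y.\tag{11}$$

For $t\in[0,1]$, form $\hat G_t$ from $G_{t\rho}$ by adding a vertex $g$ and the term $(1-t)\epsilon\sigma_gL$. The following is the compensation inequality described in the introduction.

**Lemma 8** *In $\hat G_t$, with $U$ as in the proof of Lemma 7,*

$$\langle L\rangle_+-\langle L\rangle_-\le4D\big(\langle U\rangle_+-\langle U\rangle_-\big).$$

*Proof* All quantities in this proof are taken in $\hat G_t$. By Lemma 2(a), $K^o(L,g)=\mathbf E_\emptyset\langle L\sigma_g\rangle_{\hat G_t\setminus C(o)}$. Fix a value $C\not\ni g$ of $C(o)$. Deleting the nodes in $C$ splits $T$ into subtrees. The top node $x$ of each has $p(x)\in C$.

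Identifying $g$ with $o$ and raising couplings turns $\hat G_t$ into $G^*$. So, by Griffiths' inequality and (11), Lemma 6(b) applies to each subtree with $G'=\hat G_t\setminus C$ and $c=2$. This gives

$$\langle L\sigma_g\rangle_{\hat G_t\setminus C}\le4D\sum_{x\ne o}\phi_x1_{p(x)\in C}\langle xg\rangle_{\hat G_t\setminus C}.$$

Both sides vanish if $g\in C$. Taking expectations and using Lemma 2(d), we get $K^o(L,g)\le4D\,\mathrm{Cov}(U,\sigma_o\sigma_g)$. Now apply (5) to both sides. □

*Proof of Theorem 1* Let $E(t)$ be the log-odds of the event $\sigma_g=\sigma_o$ in $\hat G_t$. Then $E(1)=0$ and

$$E(0)=\ln\mathbf Ee^{\epsilon YL}-\ln\mathbf Ee^{-\epsilon YL}.$$

Differentiating and applying Lemma 8,

$$-E'(t)=\rho\big(\langle U\rangle_+-\langle U\rangle_-\big)+\epsilon\big(\langle L\rangle_++\langle L\rangle_-\big)\ge2\epsilon\langle L\rangle_+.$$

By Griffiths' inequality and Lemma 7, $\langle L\rangle_+\ge\langle L\sigma_o\rangle_{G_{t\rho}}\ge\frac78\mu$. Hence $E(0)\ge\frac74\epsilon\mu$. On the other hand, convexity and (10) give

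$$\ln\mathbf Ee^{\epsilon YL}\le\epsilon\langle L\sigma_o\rangle_{G^*}\le\tfrac{65}{64}\epsilon\mu.$$

Subtracting and using Lemma 5,

$$\ln\mathbf Ee^{-\epsilon YL}\le-\frac{\epsilon\mu}2\le-\frac B{768D^4}.$$

Take $\mathbf w\cdot\mathbf X=\epsilon L$. □

We now drop all assumptions on the graph and assume instead that the hidden neighbors of the label have diverse effects. The exponent then tends to 1.

**Theorem 2** *Suppose that, in a ferromagnetic source, every hidden neighbor $i$ of $o$ satisfies*

$$\sum_{j\in S}\tanh^2J_{ij}\ge s\max\{1,J_{oi}\}\tag{12}$$

*for some $s>0$. Then there is a linear classifier with error at most $\mathrm{opt}^{\,1-74s^{-1/5}}+\mathrm{opt}^2$.*

Let $\mathbf b=(J_{ov})_{v\ne o}$. A classifier that sees every spin except $\sigma_o$ does best to predict $\mathrm{sign}(\mathbf b\cdot\sigma)$. We will approximate $\mathbf b\cdot\sigma$ by a combination of observed variables, measuring the error with

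$$F(\mathbf h)=\ln\langle e^{\mathbf h\cdot\sigma}\rangle_{G\setminus o}.$$

This function is even, convex and nonnegative. A field $\mathbf h\ge0$ is the same thing as a set of couplings to $o$, conditioned on $\sigma_o=1$. So GHS shows that mean spins are concave along nonnegative rays of fields, which gives

$$F(r\mathbf h)\le r^2F(\mathbf h)\qquad(\mathbf h\ge0,\ r\ge1).\tag{13}$$

**Lemma 9** *If (12) holds with $s\ge4096$, then there is a $\mathbf w\ge0$ supported on $S$ with $F(\mathbf b-\mathbf w)\le258s^{-1/2}F(\mathbf b)$.*

*Proof* Let $\delta=s^{-1/2}$, and let $I$ be the set of hidden neighbors of $o$. For $i\in I$, put $N_i=\sum_{j\in S}J_{ij}\sigma_j$ and $U_i=\sigma_iN_i$. Write $\mathbf b_S$ for the restriction of $\mathbf b$ to $S$.

*Step 1: the interpolation.* For $t\in[0,1-\delta]$, form $\hat G_t$ from $G$ as follows. Multiply the couplings at $o$ by $1-t$. Multiply each $J_{ij}$ with $i\in I$ and $j\in S$ by $1-\lambda_i(t)$. Add a vertex $g$ with couplings $\mathbf w(t)$, where

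$$\mathbf w(t)\cdot\sigma=(1-\delta-t)\,\mathbf b_S\cdot\sigma+\sum_i\big(\lambda_i^*-\lambda_i(t)\big)_+N_i.$$

Here $\lambda^*\in[0,1/2]^I$, and $\lambda$ solves

$$\lambda_i(0)=0,\qquad\lambda_i'=\frac{b_i}{\langle U_i\rangle_++2}.$$

While $\lambda\in[0,1/2]^I$, Griffiths' inequality gives $\langle U_i\rangle_+\ge\frac12\sum_j\tanh^2J_{ij}$, so

$$0<\lambda_i'\le\frac{2b_i}{s\max\{1,b_i\}}\le\frac2s.\tag{14}$$

Thus the solution stays in $[0,1/2]^I$, and it depends continuously on $\lambda^*$. By Brouwer's theorem, we may choose $\lambda^*$ so that $\lambda^*=\lambda(1-\delta)$. The positive parts can then be dropped, and $\mathbf w(1-\delta)=0$. Put $\mathbf w=\mathbf w(0)$ and

$$\bar N=\mathbf b_S\cdot\sigma+\sum_i\lambda_i'N_i,\qquad\bar U=\sum_i\lambda_i'U_i.$$

Let $Z_t(\mathbf h)$ be the partition function of $\hat G_t\setminus\{o,g\}$ in the field $\mathbf h$. The expectations $\langle\cdot\rangle_\pm$ correspond to the fields $\mathbf h_\pm=(1-t)\mathbf b\pm\mathbf w(t)$. Let $\langle\cdot\rangle_0$ correspond to $\delta\mathbf b$, and put $\Phi_\pm(t)=\ln Z_t(\mathbf h_\pm)-\ln Z_t(\delta\mathbf b)$. Then $\Phi_\pm(0)=F(\mathbf b\pm\mathbf w)-F(\delta\mathbf b)$, $\Phi_\pm(1-\delta)=0$, and

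$$-\Phi_\pm'=\langle\mathbf b\cdot\sigma\pm\bar N+\bar U\rangle_\pm-\langle\bar U\rangle_0.\tag{15}$$

By Griffiths' inequality, $-\Phi_+'\ge\langle\mathbf b\cdot\sigma\rangle_+\ge0$.

*Step 2: compensation.* Let $G'=\hat G_t\setminus C(o)$. If $i\notin C(o)$, then (2) gives

$$\langle N_i\sigma_g\rangle_{G'}=\langle U_i\rangle_{G'}\langle ig\rangle_{G'}+K^i_{G'}(N_i,g)\le\big(\langle U_i\rangle_++2\big)\langle ig\rangle_{G'}.$$

Use Lemma 2(d) for the case $i\in C(o)$. Together with Lemma 2(a), this gives

$$K^o(N_i,g)\le\big(\langle U_i\rangle_++2\big)K^o(i,g)+\mathrm{Cov}(U_i,\sigma_o\sigma_g).$$

Multiply by $\lambda_i'$, sum over $i$, and apply (5). We obtain

$$\langle\mathbf b\cdot\sigma-\bar N+\bar U\rangle_-\le\langle\mathbf b\cdot\sigma-\bar N+\bar U\rangle_+.$$

Since $\langle N_i\rangle_+\ge\langle U_i\rangle_+\langle\sigma_i\rangle_+$, (15) now gives

$$-\Phi_-'\le2\sum_i\lambda_i'\langle\sigma_i\rangle_++\langle\bar U\rangle_+-\langle\bar U\rangle_0.\tag{16}$$

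*Step 3: the field has little effect on $\bar U$.* Fix $t$. For $\mathbf h\ge\delta\mathbf b$, consider $\hat G_t\setminus g$ with couplings $\mathbf h$ at $o$. Let $\psi_i(\mathbf h)$ be the mean of $N_i$ given $\sigma_o=\sigma_i=1$. By (2),

$$\psi_i(\mathbf h)-\langle U_i\rangle=\frac{K^i(N_i,o)}{1+\langle oi\rangle}\in\big[0,\,2\langle oi\rangle\big].\tag{17}$$

The derivative $\partial\psi_i/\partial h_y$ equals $K^o(N_i,y)$ in the graph with $o$ and $i$ identified. For $C$ disjoint from $\{o,i\}$, this identification multiplies $M_{jy}(C)$ by the square of $(1+\langle oi\rangle_{\setminus C})/(1+\langle oi\rangle)$, where the subscript means that $C$ is deleted. This ratio is at most 1. Hence $\partial\psi_i/\partial h_y\le K^{\{o,i\}}(N_i,y)$.

By (1) and (14),

$$\lambda_i'\le\frac{4\tanh b_i}s\le4\delta\tanh(\delta b_i)\le8\delta(1-\lambda_i)\tanh h_i.$$

Lemma 3, applied to the paths $o,i,j$ with $i\in I$ and $j\in S$, therefore gives

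$$\sum_i\lambda_i'\frac{\partial\psi_i}{\partial h_y}\le8\delta\langle oy\rangle=8\delta\frac{\partial\ln Z_t(\mathbf h)}{\partial h_y}.$$

Integrating from $\delta\mathbf b$ to $\mathbf h_+$ and using (17),

$$\langle\bar U\rangle_+-\langle\bar U\rangle_0\le8\delta\Phi_+(t)+2\sum_i\lambda_i'\langle\sigma_i\rangle_+.\tag{18}$$

*Step 4: conclusion.* Combining (14), (16) and (18) gives $-\Phi_-'\le(8/s)(-\Phi_+')+8\delta\Phi_+(0)$. Integrating gives $\Phi_-(0)\le16\delta\Phi_+(0)$. Since $0\le F(\delta\mathbf b)\le\delta F(\mathbf b)$,

$$F(\mathbf b-\mathbf w)\le16\delta F(\mathbf b+\mathbf w)+\delta F(\mathbf b).$$

By (13) and convexity,

$$F(\mathbf b+\mathbf w)\le4F\Big(\frac{(\mathbf w-\mathbf b)+2\mathbf b}2\Big)\le2F(\mathbf b-\mathbf w)+8F(\mathbf b).$$

So $(1-32\delta)F(\mathbf b-\mathbf w)\le129\delta F(\mathbf b)$, and $\delta\le1/64$ completes the proof. □

*Proof of Theorem 2* Let $r=(s/258^2)^{1/5}$. If $r<2$, the claimed bound exceeds 1. Otherwise, apply Lemma 9 with $r\mathbf b$ and $s/r$ in place of $\mathbf b$ and $s$. This does not change $F$. Dividing the resulting vector by $r$ and using (13), we get a $\mathbf w$ with

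$$F\big(r(\mathbf b-\mathbf w)\big)\le258\sqrt{r/s}\;r^2F(\mathbf b)=F(\mathbf b).$$

Put $\Delta=(\mathbf b-\mathbf w)\cdot\sigma$ and $\tau=2\ln(1/\mathrm{opt})/(r-1)$. Given $Y=1$, the other spins have density $e^{\mathbf b\cdot\sigma-F(\mathbf b)}$ with respect to $G\setminus o$. By symmetry, therefore,

$$\mathbf E\big[e^{-Y\mathbf w\cdot\mathbf X}1_{Y\Delta>\tau}\big]=e^{-F(\mathbf b)}\langle e^\Delta1_{\Delta>\tau}\rangle_{G\setminus o}\le e^{-(r-1)\tau}=\mathrm{opt}^2.\tag{19}$$

So errors with $Y\Delta>\tau$ have probability at most $\mathrm{opt}^2$. Every other error has $Y\mathbf b\cdot\sigma\le\tau$.

For these errors we use the margin argument of Bshouty and Long (2012, Lemma 6). Given all spins except $\sigma_o$, the less likely label has probability $\eta=1/(1+e^{2|\mathbf b\cdot\sigma|})$, and $\mathbf E\eta\le\mathrm{opt}$. If $|\mathbf b\cdot\sigma|>\tau$, such an error requires the less likely label. If $|\mathbf b\cdot\sigma|\le\tau$, each label has conditional probability at most $e^{2\tau}\eta$. These errors thus have probability at most $e^{2\tau}\mathrm{opt}=\mathrm{opt}^{1-4/(r-1)}$. Finally, $4/(r-1)\le8/r\le74s^{-1/5}$. □

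In a tree, $\tanh J_{ij}=\Pr(\sigma_j=1\mid\sigma_i=1)-\Pr(\sigma_j=1\mid\sigma_i=-1)$, which is the size of an effect in the sense of Bshouty and Long. In these terms, Theorem 2 has the following consequence.

**Corollary 1** *Suppose that, in a ferromagnetic source, every hidden neighbor $i$ of $o$ has at least $m=\omega(\log^6(1/\mathrm{opt})/\beta^2)$ observed neighbors $j$ with $\tanh J_{ij}\ge\beta$. Then some linear classifier has error $\mathrm{opt}+o(\mathrm{opt})$ as $\mathrm{opt}\to0$.*

*Proof* Griffiths' inequality gives $\langle e^{-U_i}\rangle\le\prod_{j\in S}1/\cosh J_{ij}\le e^{-m\beta^2/2}$. The classifier $\mathrm{sign}(N_i)$ therefore shows that $\mathrm{opt}\le e^{-2b_i}+e^{-m\beta^2/2}$. Hence $b_i=O(\log(1/\mathrm{opt}))$, and (12) holds with $s=\omega(\log^5(1/\mathrm{opt}))$. □

## 4 A convex loss bound

The weights above depend on the unknown source. Bounds on the hinge loss let a learner compete with them without estimating the hidden structure.

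**Theorem 3** *The weights of Theorem 1 satisfy*

$$\mathbf E(1-Y\mathbf w\cdot\mathbf X)_+\le(4\,\mathrm{opt})^{1/(1536D^4)}.$$

*Under the hypothesis of Theorem 2, there are weights with*

$$\mathbf E(1-Y\mathbf w\cdot\mathbf X)_+\le3\,\mathrm{opt}^{\,1-74s^{-1/5}}+\tfrac12\mathrm{opt}\ln(1/\mathrm{opt})+\mathrm{opt}^2.$$

*In both cases $\|\mathbf w\|_1\le\sum_eJ_e$.*

*Proof* The first bound follows from $(1-z)_+\le e^{-z}$. For the second, take $\mathbf w=0$ if $r<2$, and otherwise take the weights of Theorem 2. By (19), the event $Y\Delta>\tau$ contributes at most $\mathrm{opt}^2$. Off this event, the loss is at most $(1+\tau-Y\mathbf b\cdot\sigma)_+$. With $z=|\mathbf b\cdot\sigma|$, the mean of this quantity given all spins except $\sigma_o$ is

$$\eta(1+\tau+z)+\eta e^{2z}(1+\tau-z)_+\le3e^{2\tau}\eta+\tfrac12\eta\ln(1/\eta).$$

The right side is concave and increasing in $\eta$, so Jensen's inequality gives the bound. Both constructions have $0\le w_j\le\sum_{v\notin S}J_{vj}$, which gives the bound on the norm. □

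Let $\Gamma\ge\max\{1,\sum_eJ_e\}$ and $n=|S|$. Minimizing the empirical hinge loss subject to $\|\mathbf w\|_1\le\Gamma$ is a linear program. With $O(\Gamma^2\log(n/\delta)/\xi^2)$ examples, its solution has expected hinge loss within $\xi$ of the best in that ball, with probability $1-\delta$ (Kakade, Sridharan and Tewari 2008). Its error is then at most the bound of Theorem 3 plus $\xi$.

In particular, $s=\Omega(\log^5(1/\mathrm{opt}))$ gives hinge loss $O(\mathrm{opt}\log(1/\mathrm{opt}))$. For the same conclusion in their model, Bshouty and Long require $m\beta^2$ to be at least of order $k/\mathrm{opt}^2$.

## 5 Negative effects and biases defeat linear classifiers

Neither assumption on the interactions can be dropped from Theorem 1, even at depth 1.

**Theorem 4** *If negative couplings are allowed, there are depth-1 sources for which $\mathrm{opt}\to0$ while every linear classifier has error at least $1/4-o(1)$. If couplings are positive but biases are allowed, the same holds with $1/2-o(1)$.*

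*Proof* Let $\mathbf z=(Y,X_1,X_2,X_3)$. Couple four hidden variables to $\mathbf z$ with strength $J$ and sign patterns ${+}{+}{+}{+}$, ${+}{+}{-}{-}$, ${+}{-}{+}{-}$ and ${+}{-}{-}{+}$. The weight of $\mathbf z$ is proportional to $\cosh4J$ if the product of its entries is $1$, and to $\cosh^42J$ otherwise. As $J\to\infty$, $\mathbf X$ becomes uniform and $Y=-X_1X_2X_3$. A linear classifier errs on at least one point in each of two opposite faces of the cube.

For the second claim, take $k$ hidden variables, each with its own group of $m=\lceil2\log_2k\rceil$ observed variables. If $Y=-1$, all hidden variables are $-1$. If $Y=1$, each is independently $1$ with probability $(\ln k)/k$. A group is uniformly random when its hidden variable is $-1$, and all ones otherwise. Testing for an all-ones group has error at most $1/k$.

Fix a linear classifier. Rank the groups by their largest absolute weight, and let $\alpha$ be that weight for the group of rank $\lceil\sqrt k\rceil$. Generate a positive example by overwriting groups of a negative one. With probability $1-o(1)$, at most $\ln^2k$ groups are overwritten and none is among the top $\lceil\sqrt k\rceil$. The score then changes by at most $2m\alpha\ln^2k$.

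If $\alpha=0$, the score does not change. Otherwise, we use the fact that a random signed sum with $N$ coefficients of size at least $\alpha$ falls in any interval of length $\alpha$ with probability $O(N^{-1/2})$ (Erdős 1945). So the prediction changes with probability $o(1)+O(mk^{-1/4}\ln^2k)=o(1)$, and the error is $1/2-o(1)$. An arbitrarily small amount of noise makes all couplings and biases finite. □

## 6 Some related work

The closest earlier result is that of Bshouty and Long (2012). They note that their argument tolerates shared features, provided that every hidden variable keeps enough private ones. Our theorems need no private features.

When the whole graph is a tree, Evans, Kenyon, Peres and Schulman (2000) used electrical flows to build weighted majority votes and analyzed them by second moments. Pemantle and Peres (2010) gave a capacity criterion for reconstruction on trees. These works suggested the use of a flow. They concern a nonvanishing advantage over guessing, and they rely on the conditional independence of subtrees. Garnier-Brun, Kulka and Lucibello (2026) study the learning curves of linear classifiers on such trees by the replica method.

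Bresler, Koehler and Moitra (2019) learn sparse ferromagnetic restricted Boltzmann machines. They also show that negative weights can encode parities, which is the idea behind the first half of Theorem 4. Goel, Klivans and Koehler (2020) learn a nearly optimal nonlinear predictor of a label attached to a ferromagnetic machine. They allow biases and signed label weights, but their sample bound is doubly exponential in the total weight at a unit. Our bound is polynomial in the weights, with a weaker guarantee when effects are not diverse. Balasubramanian, Podkopaev and Kasiviswanathan (2026) observe that the Bayes rule is linear for fully observed Ising models whose couplings do not depend on the class.

Several of our tools have precedents. Lemma 2 consists of standard random current manipulations. The path expansion in Lemma 4 is of the type introduced by Simon (1980) and Lieb (1980). The random subtree in Lemma 5 is modeled on information percolation (Abbe and Boix-Adserà 2020; Polyanskiy and Wu 2020). Trading one parameter against another through a differential inequality follows Aizenman, Barsky and Fernández (1987) and Aizenman and Grimmett (1991). Ding, Song and Sun (2023) control fields of mixed sign by comparison with zero field. That comparison loses too much when the spins are strongly ordered, which is why we use Lemma 8.

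## 7 Conclusion

In a hierarchy of bounded depth, positive and unbiased interactions are enough to make a linear classifier competitive with the Bayes optimal network, up to a constant factor in the error exponent. When the effects are also diverse, a linear classifier matches the Bayes error to first order on every graph.

We have not optimized the constants, and we do not know whether the dependence on $d$ in Theorem 1 is necessary. We also leave open the case in which the hidden variables form cycles and their effects are not diverse. We conjecture that a single constant $c>0$ gives linear error at most $(4\,\mathrm{opt})^c$ for every ferromagnetic source.
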